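\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\NN}{\mathcal N_3}

\begin{document}
\title[Two hidden layers of nearly optimal width]{Universal approximation with two hidden layers of nearly optimal width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how wide a network with two hidden layers must be in order to approximate continuous functions uniformly on an arbitrary compact set $K\subset\R^n$. If $K$ is covered by $PQ$ balls of radius $\delta$, then hidden layers of widths $P$ and $Q$, each multiplied by $O(\log^{19}(1/\delta))$, approximate every $f\in C(K)$ to within its modulus of continuity at scale $\delta$. In particular, the number of neurons can be taken close to the square root of the covering number. The activation may be the ReLU or a member of a class of analytic sigmoids that contains the logistic function and $\tanh$. For every $K$ the bound is sharp up to powers of $\log(1/\delta)$, even among networks of any fixed depth, whereas one hidden layer needs about the square of this number of neurons. For sigmoids the lower bounds assume polynomially bounded weights, which our networks have.
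\end{abstract}

\maketitle

\section{Introduction}

By the universal approximation theorem \cite{cybenko,hornik,leshno}, every continuous function on a compact set $K\subset\R^n$ is a uniform limit of networks with one hidden layer. Sung \cite{sung} recently gave a constructive proof of the corresponding statement for two hidden layers, with arbitrary $K$ and with sigmoidal or ReLU activation, by combining Urysohn-type lemmas with the iteration behind Tietze's theorem. That theorem carries no bound on the width. We ask how wide the two layers have to be.

Finite sets suggest an answer. Two hidden layers with $O(\sqrt M)$ neurons can fit arbitrary values at $M$ points, as shown by Huang \cite{huang} for the logistic function and by Yun, Sra and Jadbabaie \cite{yun} for the ReLU. One may hope that the same holds for uniform approximation on $K$, with $M$ replaced by the number $M(K,\delta)$ of $\delta$-balls needed to cover $K$. For $\alpha$-H\"older functions on a set of dimension $s$, this would mean an error of order $N^{-2\alpha/s}$ with $N$ neurons.

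Interpolation gives no control between the points, however, and the available approximation theorems stop short of this statement in one of three ways. First, some concern only the interval or integral norms. For $n=1$, two hidden ReLU layers do give $N^{-2\alpha}$ \cite{daub,syz19}. For $n\geq2$, Shen, Yang and Zhang \cite{syz19} obtain $N^{-2\alpha/n}$ with three hidden layers, on the cube and in $L^p$ with $p<\infty$. Second, the sharp uniform estimates for the ReLU use more layers. This applies to the results on the cube in \cite{syz22,nagler}, and to the closest result that we know, due to Nagler and Langer \cite{naglerlanger}, who improve on \cite{nakada} and reach $N^{-2\alpha/s}$ when $M(K,\delta)=O(\delta^{-s})$. Their networks compose modules for localization, decoding and median smoothing, and the depth is at best a constant depending on $n$ and $\alpha$. Third, the uniform estimates for one or two hidden layers in \cite{yangzhou,deryck} have exponents governed by the ambient dimension $n$. So does the bound $N^{-2r/n}$ for $C^r$ functions and depth-two $\tanh$ networks stated in \cite[Theorem 7]{tepakbong}.

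We prove that the answer suggested by finite sets is correct for every compact set, in the uniform norm and with exactly two hidden layers, up to a power of $\log(1/\delta)$ whose exponent is independent of $n$ (Theorem \ref{main}). Only the product of the two widths matters, and no property of $K$ enters except its covering number at the single scale $\delta$. A standard capacity argument (Theorem \ref{lower}) shows that, for each individual $K$, no fixed number of further layers can save more than logarithmic factors, and that one hidden layer needs about $M(K,\delta)$ neurons. Thus two is the smallest number of hidden layers at which the square-root law holds.

We keep the plan of \cite{sung}: first bump functions, then a Tietze-type iteration. The main new ingredient is a geometric dichotomy for the centers of the bumps. If a center lies in a sparsely populated slab, we cut space into parallel slabs and let the first layer give the second layer a different task on each slab. If almost all slabs through a center are crowded, a small common family of first-layer neurons can serve all such centers. We then distribute the bumps at random among the second-layer neurons, which remove the resulting noise by thresholding. Both constructions approximate in the Lipschitz norm, and this lets the iteration run without increasing the covering number.

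Several tools are borrowed. Sampling neurons from an integral representation is Maurey's method, used by Barron \cite{barron}. Radon inversion and $L^2$ estimates for ridge decompositions appear in \cite{ito,petrushev}. Reusing the second layer on consecutive blocks is the idea behind \cite{huang,yun,daub,syz19}, and repeated correction of residuals is also used in \cite{bresler}. The passage from the ReLU to sigmoids adapts the quadrature approach \cite{stenger} to Newman's approximation of $|x|$ \cite{newman}.

The result has limitations. The construction makes random choices, each successful with probability at least $1/2$. The logarithmic factor is not optimized, and the deeper networks of \cite{naglerlanger} avoid it and also exploit smoothness of order greater than one. Finally, we cover the ReLU and the usual sigmoids, but not every bounded, continuous, strictly monotone activation admitted in \cite{sung}.

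\section{Preliminaries}

We write $\tau(t)=\max(0,t)$ for the ReLU. As in \cite{sung}, a \emph{sigmoidal} function is a bounded, continuous, strictly monotone function $\sigma:\R\to\R$. We call it \emph{regular} if, for some $\epsilon>0$, it extends to a bounded holomorphic function on
$$D_\epsilon:=\{z\in\mathbb C:\ |\operatorname{Im}z|<\epsilon(1+|\operatorname{Re}z|)\}.$$
The logistic function, $\tanh$, $\arctan$ and the error function are regular, with $\epsilon=1/2$.

For an activation $\varrho$ and $P,Q\geq1$, let $\NN(P,Q)$ be the set of functions
$$F(x)=c_0+\sum_{1\leq j\leq Q}c_j\,\varrho\Big(b_{j0}+\sum_{1\leq i\leq P}b_{ji}\,\varrho(a_{i0}+a_i\cdot x)\Big),\qquad x\in\R^n.$$
The union of these sets is the space $\NN$ of \cite{sung}. The \emph{magnitude} of a network is the largest absolute value of its scalar parameters. When networks are added, their widths add. All networks that we add have $c_0=0$, so addition does not increase the magnitude.

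After rescaling the input, we may assume that the nonempty compact set $K$ lies in the closed unit ball. Let $M(K,\delta)$ be the least number of closed balls of radius $\delta$ covering $K$. By comparing volumes, an $h$-separated subset of the unit ball has at most $(3/h)^n$ points when $h\leq1$. Hence $M(K,\delta)\leq(3/\delta)^n$ for $\delta\leq1$, and $M(K,\delta)\leq9^nM(K,3\delta)$.

Since $K$ may be disconnected, we use the following form of the modulus of continuity of $f\in C(K)$:
$$\omega_f(\delta):=\sup_{x,y\in K}\frac{|f(x)-f(y)|}{1+\|x-y\|/\delta}.$$
It tends to $0$ with $\delta$ for every $f\in C(K)$, as one sees by treating the cases $\|x-y\|\leq\sqrt\delta$ and $\|x-y\|>\sqrt\delta$ separately. For convex $K$ it is at most the usual modulus. For any $K$ it is at most $\delta^\alpha$ if $|f(x)-f(y)|\leq\|x-y\|^\alpha$ with $0<\alpha\leq1$.

For a nonempty finite subset $X$ of a Euclidean space, put
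$$\|e\|_X:=\max\Big\{\max_{x\in X}|e(x)|,\ \max_{x\neq y\in X}\frac{|e(x)-e(y)|}{\|x-y\|}\Big\}.$$
If $X\subset\R^n$ and $\|e\|_X\leq1$, then truncating $\min_{y\in X}(e(y)+\|x-y\|)$ gives a $1$-Lipschitz extension $\R^n\to[-1,1]$ of $e$ \cite{mcshane}. We have $\|\max(e_1,e_2)\|_X\leq\max(\|e_1\|_X,\|e_2\|_X)$. If at most $k$ of the functions $e_j$ are nonzero at any one point of $X$, then
\begin{equation}\label{local}
\Big\|\sum_je_j\Big\|_X\leq2k\max_j\|e_j\|_X.
\end{equation}

We use Bernstein's inequality \cite[Chapter 2]{blm} in the following form. If $\xi_i$ are finitely many independent random variables with $|\xi_i|\leq b$ and $\sum_i\mathbb E\xi_i^2\leq V$, then for $t>0$
\begin{equation}\label{bern}
\mathbb P\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|>2\sqrt{Vt}+2bt\Big)\leq2e^{-t}.
\end{equation}

Throughout, $B_r(x)$ is a closed Euclidean ball, $\mathbf o$ is the origin, and $|Z|$ is the cardinality of $Z$. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$ and the activation.

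\section{Urysohn-type bump lemmas}

In this section we approximate a sum of $PQ$ bumps of unit size by a network whose widths are roughly $P$ and $Q$. The activation is $\tau$ until Lemma \ref{emulate}.

Let $d$ be the odd number in $\{n+1,n+2\}$, and identify $\R^n$ with $\R^n\times\{0\}\subset\R^d$. Odd dimension makes Radon inversion local, and the last coordinate vector $\mathbf e_d$, which is orthogonal to $\R^n$, will be used to switch networks off. Put $\rho:=n+1$. An \emph{atom} at $z\in\Z^n$ is a nonnegative function $u_z\in C^\infty(\R^d)$, supported in $B_\rho(z)$, whose partial derivatives of orders $0,\dots,d+1$ are bounded by $1$ in absolute value. Given an atom at each point of a finite set $Z\subset\Z^n$, we write $u_Z:=\sum_{z\in Z}u_z$. Each point lies in at most $C$ of the supports, so the derivatives of $u_Z$ of these orders are bounded by $C$.

We first write atoms as superpositions of ridge functions supported in slabs. For $0<b<1$ let
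$$\Delta_b(s):=(1-b)\tau(s)-\tau(s-b)+b\,\tau(s-1).$$
This is a tent supported in $[0,1]$ with its peak at $b$. Let $\Sph$ be the unit sphere of $\R^d$ with its uniform probability measure, and let $\mu$ be the product of this measure with Lebesgue measure on $\Omega:=\Sph\times\R\times(0,1)$. For $v=(\theta,a,b)\in\Omega$ and $x\in\R^d$ set
$$T_v(x):=\Delta_b(\theta\cdot x-a),\qquad\Omega_x:=\{v\in\Omega:\ 0<\theta\cdot x-a<1\}.$$
Then
\begin{equation}\label{tent}
\mu(\Omega_x)=1,\qquad|T_v(x)|\leq\mathbf 1_{\Omega_x}(v),\qquad\frac{|T_v(x)-T_v(y)|}{\|x-y\|}\leq\mathbf 1_{\Omega_x\cup\Omega_y}(v).
\end{equation}

\begin{Lemma}\label{radon}
To each atom $u_z$ one can assign a continuous function $g_z$ on $\Omega$ such that
$$u_z(x)=\int_\Omega g_z(v)T_v(x)\,d\mu(v),\qquad|g_z(\theta,a,b)|\leq C\,\mathbf 1_{\{|\theta\cdot z-a|\leq\rho+1\}},$$
and such that $g_Z:=\sum_{z\in Z}g_z$ satisfies $\int(|g_Z|+g_Z^2)\,d\mu\leq C|Z|$ for every finite $Z\subset\Z^n$.
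\end{Lemma}

\begin{proof}
For $u\in C_c^\infty(\R^d)$, let $\mathcal Ru(\theta,t)$ be the integral of $u$ over the hyperplane $\theta\cdot x=t$. Its Fourier transform in $t$ is $r\mapsto\mathcal Fu(r\theta)$, where $\mathcal Fu$ is the Fourier transform of $u$. As $d-1$ is even, Fourier inversion and Plancherel's theorem in polar coordinates give the classical formulas \cite{helgason}
\begin{align}
u(x)&=c_d\int_\Sph(\partial_t^{d-1}\mathcal Ru)(\theta,\theta\cdot x)\,d\theta,\label{inv}\\
\int_\Sph\int_\R|\partial_t^k\mathcal Ru|^2\,dt\,d\theta&=c_d'\int_{\R^d}|\mathcal Fu(\xi)|^2\|\xi\|^{2k-d+1}\,d\xi,\label{planch}
\end{align}
with real constants $c_d,c_d'$. Fix $\zeta\in C_c^\infty((0,1))$ with integral $1$ and define
$$g[u](\theta,a,b):=-c_d\,\partial_b^2\big(\zeta(b)\,(\partial_t^{d-1}\mathcal Ru)(\theta,a+b)\big).$$
The tent is the Dirichlet Green function of $[0,1]$, so $-\int_0^1\phi''(b)\Delta_b(s)\,db=\phi(s)$ for all $\phi\in C_c^\infty((0,1))$ and $s\in\R$. Therefore
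$$\int_0^1g[u](\theta,a,b)\,\Delta_b(\theta\cdot x-a)\,db=c_d\,\zeta(\theta\cdot x-a)\,(\partial_t^{d-1}\mathcal Ru)(\theta,\theta\cdot x).$$
Integrating in $a$ and $\theta$ and using (\ref{inv}), we get $u=\int g[u]T_v\,d\mu$.

Put $g_z:=g[u_z]$. The derivatives $\partial_t^k\mathcal Ru_z$ with $k\leq d+1$ are bounded by $C$ and vanish for $|t-\theta\cdot z|>\rho$. This gives the pointwise bound, and with it the $L^1$ bound. Finally $g_Z=g[u_Z]$ involves only the orders $d-1\leq k\leq d+1$, for which $0\leq2k-d+1\leq2(d+1)$. By (\ref{planch}),
$$\int g_Z^2\,d\mu\leq C\sum_{|\gamma|\leq d+1}\int_{\R^d}|\partial^\gamma u_Z|^2\leq C|Z|,$$
because the support of $u_Z$ has volume at most $C|Z|$.
\end{proof}

The next lemma discretizes several such integrals with one common family of tents.

\begin{Lemma}\label{sample}
Let $Y\subset\R^d$ be nonempty and finite, and let $0<\kappa\leq1$. Let $\lambda\geq0$ be integrable on $\Omega$, with integral $\Lambda>0$, and let $q_1,\dots,q_J$ be measurable functions with $\max(|q_j|,q_j^2)\leq\lambda$. For every integer $N\geq25\Lambda\kappa^{-2}\log(4J|Y|^2)$ there are $v_1,\dots,v_N\in\{\lambda>0\}$ and $c_{ji}\in[-1,1]$ such that
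$$\Big\|\int q_j(v)T_v\,d\mu(v)-\sum_{i=1}^Nc_{ji}T_{v_i}\Big\|_Y\leq\kappa\qquad(j=1,\dots,J).$$
\end{Lemma}

\begin{proof}
Draw the $v_i$ independently with density $\lambda/\Lambda$ and put $c_{ji}:=\Lambda q_j(v_i)/(N\lambda(v_i))$. Then $|c_{ji}|\leq\Lambda/N\leq1$. Let $D(v)$ be one of the at most $|Y|^2$ functions $T_v(x)$ and $(T_v(x)-T_v(y))/\|x-y\|$, where $x,y\in Y$ and $x\neq y$. The variables $\xi_i:=c_{ji}D(v_i)$ satisfy $\sum_i\mathbb E\xi_i=\int q_jD\,d\mu$ and, by (\ref{tent}),
$$|\xi_i|\leq\frac\Lambda N,\qquad\sum_i\mathbb E\xi_i^2=\frac\Lambda N\int_{\{\lambda>0\}}\frac{q_j^2}{\lambda}D^2\,d\mu\leq\frac{2\Lambda}N.$$
For $t=\log(4J|Y|^2)$ the deviation in (\ref{bern}) is at most $2\sqrt2\kappa/5+2\kappa^2/25\leq\kappa$. A union bound over $j$ and $D$ shows that all the required inequalities hold with probability at least $1/2$.
\end{proof}

If $\Lambda=0$, the integrals vanish and we use the zero network instead.

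For the next three lemmas we fix positive integers $P,Q$, numbers $R\geq1$ and $0<\eta\leq1$, nonempty finite sets $X\subset\R^n$ and $S\subset\Z^n$, an atom at each point of $S$, and a number $\ell$, such that
\begin{equation}\label{standing}
X\cup S\subset B_R(\mathbf o),\qquad|S|\leq PQ,\qquad\ell\geq2+\log(R|X|/\eta).
\end{equation}
Note that $|S|\leq(3R)^n\leq e^{C\ell}$. We say that a direction $\theta\in\Sph$ is \emph{sparse at} $z\in S$ if
$$|\{z'\in S:\ |\theta\cdot(z'-z)|\leq1\}|\leq Q.$$
We begin with centers that share a sparse direction.

\begin{Lemma}\label{sparse}
Suppose that $\theta$ is sparse at every point of $Z\subset S$, and let $0<\kappa\leq1$. Then there is $F\in\NN(CP,\,C\ell\kappa^{-2}Q)$, of magnitude at most $CR^2$, with $\|F-u_Z\|_X\leq12\kappa$.
\end{Lemma}

\begin{proof}
List the points $z_1,z_2,\dots$ of $Z$ so that $\theta\cdot z_i$ is nondecreasing. Sparsity gives $\theta\cdot(z_{i+Q}-z_i)>1$. Cut the list into consecutive blocks $Z_1,Z_2,\dots$ of $(4\rho+1)Q$ points, the last block possibly being shorter. There are at most $P$ blocks. Put
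$$s_p:=\min_{z\in Z_p}\theta\cdot z-2\rho,\qquad s_p':=\max_{z\in Z_p}\theta\cdot z+2\rho,$$
and let $U_p$ be the slab $\{x\in\R^n:s_p\leq\theta\cdot x\leq s_p'\}$. A full block lies between $Z_p$ and $Z_{p+2}$, so
\begin{equation}\label{gap}
s_{p+2}>s_p'+1.
\end{equation}

We first approximate $u_{Z_p}$ by a function that vanishes exactly outside $U_p$. For $x\in\R^n$ let
$$\chi_p(x):=\tau(\theta\cdot x-s_p)-\tau(\theta\cdot x-s_p-\rho)-\tau(\theta\cdot x-s_p'+\rho)+\tau(\theta\cdot x-s_p')$$
and $\pi_p(x):=x+\chi_p(x)\mathbf e_d$. The function $\chi_p$ is $1$-Lipschitz, vanishes outside $U_p$, and equals $\rho$ at every point within distance $\rho$ of $Z_p$. Hence $\pi_p$ is $2$-Lipschitz, and $\pi_p(x)$ is always at distance at least $\rho$ from $Z_p$. Thus $u_{Z_p}\circ\pi_p=0$.

Apply Lemma \ref{sample} on $Y=X\cup\pi_p(X)$ to the single function $g_{Z_p}$, with $\lambda=|g_{Z_p}|+g_{Z_p}^2$. By Lemma \ref{radon}, $\Lambda\leq CQ$. We obtain a combination $\Phi_p$ of $N\leq C\ell\kappa^{-2}Q$ tents, with $N$ independent of $p$, such that $e_p:=\Phi_p-u_{Z_p}$ has $\|e_p\|_Y\leq\kappa$. Define $F_p:=\Phi_p-\Phi_p\circ\pi_p$ on $\R^n$. Then
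$$F_p-u_{Z_p}=e_p-e_p\circ\pi_p$$
has $\|\cdot\|_X$-norm at most $3\kappa$ and vanishes outside $U_p$. By (\ref{gap}) no point lies in more than two slabs, so (\ref{local}) gives $\|\sum_pF_p-u_Z\|_X\leq12\kappa$.

It remains to realize $\sum_pF_p$ on $B_R(\mathbf o)\subset\R^n$. We treat the sum over odd $p$; the even sum is handled in the same way. By the positive homogeneity of $\tau$, and after inserting zero terms, we can write
$$\Phi_p(x+y\mathbf e_d)=\sum_{j=1}^{6N}(-1)^j\,\tau\Big(\sum_{i=0}^n\alpha_{pji}x_i+\gamma_{pj}y\Big)\qquad(x\in\R^n,\ y\in\R),$$
where $x_0:=1$. All coefficients are at most $CR$ in absolute value, since the sampled tents have $|a|\leq R+\rho+1$. For $0\leq i\leq n$ set
$$V_p(x):=2R(\theta\cdot x-s_p+\tfrac12),\qquad y_{pi}(x):=\tau(x_i+V_p(x))-\tau(V_p(x)),$$
and set $y_{pi}:=0$ if there is no block $Z_p$. (A similar pair of neurons is used in \cite{bubeck}.) On $B_R(\mathbf o)$ we have $y_{pi}=x_i$ where $\theta\cdot x\geq s_p$, and $y_{pi}=0$ where $\theta\cdot x\leq s_p-1$. By (\ref{gap}), the function
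$$A_j:=\sum_{p\ \mathrm{odd}}\ \sum_{i=0}^n\alpha_{pji}\,(y_{pi}-y_{p+2,i})$$
therefore equals $\sum_i\alpha_{pji}x_i$ on $U_p\cap B_R(\mathbf o)$ for every odd $p$. Consider
$$\sum_{j=1}^{6N}(-1)^j\Big[\tau(A_j)-\tau\Big(A_j+\sum_{p\ \mathrm{odd}}\gamma_{pj}\chi_p\Big)\Big].$$
This equals $F_p$ on $U_p\cap B_R(\mathbf o)$ for odd $p$. Outside the odd slabs every bracket is zero, whatever the value of $A_j$. So the expression equals $\sum_{p\ \mathrm{odd}}F_p$ on $B_R(\mathbf o)$. It is a network with $n+6$ first-layer neurons per block, $12N$ second-layer neurons, and magnitude at most $CR^2$.
\end{proof}

For centers with few sparse directions the two layers exchange roles: the tents now belong to the first layer.

\begin{Lemma}\label{crowded}
Let $Z$ be the set of points of $S$ at which the sparse directions have measure at most $\eta^2/\ell$. Then there is $F\in\NN(C\ell^3\eta^{-4}P,\,2\eta^{-2}Q)$, of magnitude at most $CR$, with $\|F-u_Z\|_X\leq C\eta$.
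\end{Lemma}

\begin{proof}
We may assume $Z\neq\emptyset$. Then some direction fails to be sparse, so $Q<|S|$ and $J:=\lceil Q/\eta^2\rceil\leq e^{C\ell}$. Assign each point of $Z$, independently and uniformly, to one of $J$ groups $Z_1,\dots,Z_J$. Define
$$w(\theta,a,b):=|\{z\in S:\ |\theta\cdot z-a|\leq\rho+2\}|,\qquad H:=\{v\in\Omega:\ w(v)>Q\}.$$
By Lemma \ref{radon} and Markov's inequality,
\begin{equation}\label{wbounds}
\sum_{z\in S}(|g_z|+g_z^2)\leq Cw,\qquad\int w\,d\mu\leq C|S|\leq CPQ,\qquad\mu(H)\leq CP.
\end{equation}

\emph{Step 1: tents outside $H$ contribute little.} Let $z\in Z$ and $v=(\theta,a,b)$. If $g_z(v)\neq0$, then $|\theta\cdot z-a|\leq\rho+1$. If moreover $\theta$ is not sparse at $z$, it follows that $v\in H$. Hence, for $x\in X$, the numbers $\beta_z(x):=\int_{\Omega_x\setminus H}|g_z|\,d\mu$ satisfy
$$\beta_z(x)\leq\frac{C\eta^2}\ell,\qquad\sum_{z\in Z}\beta_z(x)\leq C\int_{\Omega_x\setminus H}w\,d\mu\leq CQ.$$
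For fixed $j$ and $x$, the independent variables $\beta_z(x)\mathbf 1_{\{z\in Z_j\}}$ thus have total mean at most $C\eta^2$ and total second moment at most $C\eta^4/\ell$. Apply (\ref{bern}) with $t=\log(8J|X|)\leq C\ell$. With probability at least $3/4$,
\begin{equation}\label{light}
\int_{\Omega_x\setminus H}|g_{Z_j}|\,d\mu\leq C\eta^2\qquad\text{for all $j$ and all $x\in X$.}
\end{equation}

\emph{Step 2: a common majorant on $H$.} Fix $v$ and $j$, and take $t=\log(C_1J|S|/\eta^2)\leq C\ell$, where $C_1$ is a large constant. By (\ref{bern}) and (\ref{wbounds}), with probability at least $1-2e^{-t}$,
$$|g_{Z_j}(v)|\leq\frac{|g_Z(v)|}J+C\sqrt{\frac{\ell\,w(v)}J}+C\ell.$$
Let $\lambda(v)$ be the square of the right-hand side for $v\in H$, and $0$ otherwise. This function is not random, and we may assume $\lambda\geq1$ on $H$. Since $J\geq Q$, Lemma \ref{radon} and (\ref{wbounds}) give
\begin{equation}\label{mass}
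\int\lambda\,d\mu\leq C\Big(\frac{PQ}{J^2}+\frac{\ell PQ}J+\ell^2P\Big)\leq C\ell^2P.
\end{equation}
Put $E_j:=\{v\in H:\ g_{Z_j}(v)^2>\lambda(v)\}$. As $|g_{Z_j}|\leq Cw$, Fubini's theorem yields
$$\mathbb E\sum_j\int_{E_j}|g_{Z_j}|\,d\mu\leq CJ|S|e^{-t}\leq\eta^2/4$$
if $C_1$ is large enough. So, with probability at least $3/4$,
\begin{equation}\label{exceptional}
\sum_j\int_{E_j}|g_{Z_j}|\,d\mu\leq\eta^2.
\end{equation}
Fix a partition for which both (\ref{light}) and (\ref{exceptional}) hold.

\emph{Step 3: the first layer.} The functions $q_j:=g_{Z_j}\mathbf 1_{H\setminus E_j}$ satisfy $\max(|q_j|,q_j^2)\leq\lambda$. By (\ref{tent}), (\ref{light}) and (\ref{exceptional}),
$$\Big\|u_{Z_j}-\int q_jT_v\,d\mu\Big\|_X\leq2\max_{x\in X}\int_{\Omega_x}|g_{Z_j}-q_j|\,d\mu\leq C\eta^2.$$
Apply Lemma \ref{sample} on $X$ with accuracy $\eta^2$. In view of (\ref{mass}), we get one family of at most $C\ell^3\eta^{-4}P$ tents, and linear combinations $G_1,\dots,G_J$ of them, such that
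$$\|G_j-u_{Z_j}\|_X\leq\kappa:=C\eta^2\qquad(j=1,\dots,J).$$
The coefficients lie in $[-1,1]$, and the tents have $|a|\leq R+\rho+2$.

\emph{Step 4: the second layer.} Define
$$F:=\sum_{j=1}^J\tau(G_j-\kappa).$$
This network has the stated widths and magnitude. Fix $j$ and write $u=u_{Z_j}$ and $e=G_j-u$. On $X$ we have $-2\kappa\leq e-\kappa\leq0$, and hence
\begin{equation}\label{threshold}
\tau(G_j-\kappa)-u=\max\{e-\kappa,\,-u\}=\max\{e-\kappa,\,-\min(u,2\kappa)\}.
\end{equation}
In particular this error vanishes at every point of $X$ where $u=0$.

The function $u$ is nonnegative, and its Hessian has norm at most a constant $C_2$. Taylor's formula at $x$, evaluated at $x-\nabla u(x)/C_2$, gives Glaeser's inequality $\|\nabla u\|^2\leq2C_2u$. So $\min(u,2\kappa)$ is $C\sqrt\kappa$-Lipschitz, and (\ref{threshold}) has $\|\cdot\|_X$-norm at most $C\eta$. At each point at most $C$ of the functions $u_{Z_j}$ are nonzero. Now (\ref{local}) gives $\|F-u_Z\|_X\leq C\eta$.
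\end{proof}

Together the two constructions cover all of $S$.

\begin{Lemma}\label{bumps}
Under (\ref{standing}) there is $F\in\NN(C\ell^7\eta^{-8}P,\,C\ell^7\eta^{-8}Q)$, of magnitude at most $CR^2$, with $\|F-u_S\|_X\leq C\eta$.
\end{Lemma}

\begin{proof}
Let $Z$ be as in Lemma \ref{crowded}. Draw
$$r:=\lceil\ell\eta^{-2}\log(2|S|)\rceil\leq C\ell^2\eta^{-2}$$
independent uniform directions. For $z\in S\setminus Z$, the probability that none of them is sparse at $z$ is at most $(1-\eta^2/\ell)^r\leq1/(2|S|)$. So with probability at least $1/2$ we can partition $S\setminus Z$ into at most $r$ sets, each having a common sparse direction. Apply Lemma \ref{sparse} to each set with $\kappa=\eta/r$. The sum of these networks has error at most $12\eta$ and widths at most $CrP$ and $Cr^3\ell\eta^{-2}Q\leq C\ell^7\eta^{-8}Q$. Adding the network of Lemma \ref{crowded} finishes the proof.
\end{proof}

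The last lemma of this section will carry the result over to sigmoidal activation without adding a layer.

\begin{Lemma}\label{emulate}
Let $\sigma$ be a regular sigmoidal function and $B\geq2$. There is a function $\tilde\tau(t)=c_0+\sum_kc_k\sigma(a_kt+b_k)$, with at most $C\log^2B$ terms and with all parameters at most $B^C$ in absolute value, such that $|\tilde\tau-\tau|\leq1/B$ on $[-B,B]$.
\end{Lemma}

\begin{proof}
We may assume that $\sigma$ is increasing. The function $\beta(t):=\sigma(t+1)-\sigma(t)$ is positive and tends to $0$ at $\pm\infty$, so it attains its maximum at some $t_0$. Then
$$\phi(t):=2\beta(t_0)-\beta(t_0+t)-\beta(t_0-t)$$
is even, nonnegative on $\R$ and not identically zero, and $\phi(0)=0$. It is bounded and holomorphic on some $D_{\epsilon'}$, so $|\phi(z)|\leq C\min(1,|z|^2)$ there. Consequently $\Psi(y):=e^y\phi(e^{-y})$ is holomorphic in the strip $|\operatorname{Im}y|<\arctan\epsilon'$, where it satisfies $|\Psi(y)|\leq Ce^{-|\operatorname{Re}y|}$, and $I:=\int_\R\Psi>0$. Shifting the contour gives $|\mathcal F\Psi(\xi)|\leq Ce^{-c|\xi|}$. By Poisson summation, for every integer $m\geq1$ and every $y\in\R$,
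$$\Big|\frac1m\sum_{k\in\Z}\Psi\Big(\frac km-y\Big)-I\Big|\leq Ce^{-cm}.$$
For $0<|t|\leq1$, take $y=\log|t|$ and multiply by $|t|$. The $k$-th summand becomes $e^{k/m}\phi(te^{-k/m})$, which is at most $Ce^{-|k|/m}$. Discarding the terms with $|k|>m^2$, we find that
$$E_m(t):=\frac1{mI}\sum_{|k|\leq m^2}e^{k/m}\phi(te^{-k/m})$$
differs from $|t|$ by at most $Ce^{-cm}$ on $[-1,1]$; at $t=0$ both vanish. The function $E_m$ uses $4(2m^2+1)$ neurons, with parameters at most $Ce^m$. On $[-B,B]$ we have $\tau(t)=(|t|+|t+B|-B)/2$. So we can take
$$\tilde\tau(t):=B\,E_m\Big(\frac t{2B}\Big)+B\,E_m\Big(\frac{t+B}{2B}\Big)-\frac B2$$
with $m=\lceil C\log B\rceil$.
\end{proof}

\section{Main Theorem}

We can now bound the widths needed for an arbitrary continuous function on an arbitrary compact set.

\begin{Theorem}\label{main}
Let the activation be $\tau$ or a regular sigmoidal function. There is a constant $C_0$, depending only on $n$ and the activation, with the following property. Let $K\subset B_1(\mathbf o)\subset\R^n$ be nonempty and compact, let $0<\delta\leq1/2$, and let $P,Q$ be positive integers with
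$$PQ\geq M(K,\delta).$$
Put $L:=C_0\log^{19}(1/\delta)$. Then for every $f\in C(K)$ there is $\hat f\in\NN(LP,LQ)$ such that
$$\sup_K|f-\hat f|\leq\omega_f(\delta).$$
If $|f|\leq1$, the magnitude of $\hat f$ is at most $\delta^{-C_0}$.
\end{Theorem}

\begin{proof}
Decreasing $P$ and $Q$ if necessary, we may assume $P,Q\leq M(K,\delta)\leq(3/\delta)^n$. Put
$$\varepsilon:=\delta/20,\qquad k:=\lceil\log_2(1/\varepsilon)\rceil,\qquad h:=\delta^A.$$
The exponent $A\geq1$ will be fixed in Step 2, and until then no constant depends on it. Let $X$ be a maximal $h$-separated subset of $K$, so that $|X|\leq(3/h)^n$. In Steps 1 and 2 the activation is $\tau$.

\emph{Step 1: halving the Lipschitz norm.} We claim that for every $q$ with $\|q\|_X\leq1$ there are a function $e$ on $X$ and a network
$$G\in\NN\big(CP\log^{16}(1/h),\ CQ\log^{16}(1/h)\big)$$
of magnitude at most $C\delta^{-3}$ such that
\begin{equation}\label{halve}
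\|e\|_X\leq\tfrac12,\qquad|q-G-e|\leq\varepsilon\ \text{ on }X.
\end{equation}

Extend $q$ to a $1$-Lipschitz function $\R^n\to[-1,1]$. Fix a smooth probability density $\psi$ supported in the unit ball, and let $q_m$ be the convolution of $q$ with $2^{mn}\psi(2^m\cdot)$. Then $|q-q_k|\leq2^{-k}\leq\varepsilon$. Put $p_0:=q_0$ and $p_m(y):=2^m(q_m-q_{m-1})(2^{-m}y)$ for $1\leq m\leq k$, so that
$$q_k(x)=\sum_{m=0}^k2^{-m}p_m(2^mx).$$
For $m\geq1$, $p_m$ is the convolution of the $1$-Lipschitz function $2^mq(2^{-m}\cdot)$ with the fixed kernel $\psi-2^{-n}\psi(\cdot/2)$, which has integral zero. Hence its derivatives of orders $0,\dots,d+1$ are bounded by $C$. The same holds for $p_0$, because $|q|\leq1$.

Fix $\varphi\in C_c^\infty((-1,1)^n)$ with $\sum_{z\in\Z^n}\varphi(\cdot-z)=1$. Let $X_m:=2^mX$, and let $S_m$ be the set of $z\in\Z^n$ for which $z+(-1,1)^n$ meets $X_m$. The set $X_m$ is covered by $PQ$ balls of radius $2^m\delta\leq40$, so $|S_m|\leq CPQ$. On $X_m$ we have $p_m=\sum_{z\in S_m}p_m\varphi(\cdot-z)$.

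Extend each summand to $\R^d$ by multiplying it by a fixed smooth function of the extra variables, supported in their unit ball and equal to $1$ at the origin. The result $\tilde u_z$ is supported in $B_{\sqrt{n+1}}(z)$. Let $W\geq0$ be a fixed smooth function, supported in $B_\rho(\mathbf o)$ and equal to a sufficiently large constant on $B_{\sqrt{n+1}}(\mathbf o)$. Then $\tilde u_z+W(\cdot-z)$ and $W(\cdot-z)$ are nonnegative, and both become atoms after division by a constant. Thus, on $X_m$, the function $p_m$ is a constant multiple of a difference of two sums of atoms indexed by $S_m$.

Apply Lemma \ref{bumps} to both sums on $X_m$, with $P$ replaced by $\lceil CP\rceil$ and with
$$R=2^k+n\leq C/\delta,\qquad\eta=\frac{c_1}{k+1},\qquad\ell=C\log(1/h).$$
Here $c_1\in(0,1]$ is a small constant, and the constant in $\ell$ is then chosen so that (\ref{standing}) holds. We get networks $G_m$ with $\|p_m-G_m\|_{X_m}\leq C_3\eta$, where $C_3$ does not depend on $c_1$. Their widths are at most $CP\log^{15}(1/h)$ and $CQ\log^{15}(1/h)$, and their magnitude is at most $C\delta^{-2}$. Set
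$$G(x):=\sum_{m=0}^k2^{-m}G_m(2^mx),\qquad e:=q_k-G.$$
This rescaling preserves Lipschitz constants and does not increase suprema. Hence $\|e\|_X\leq(k+1)C_3\eta\leq1/2$ if $c_1\leq1/(2C_3)$. The network $G$ has the claimed widths and magnitude, and (\ref{halve}) follows.

\emph{Step 2: Lipschitz functions.} Let $f_0:K\to[-1,1]$ be $1$-Lipschitz. Starting from $f_0$, apply Step 1 to $f_i$, call the resulting pair $G^{(i)},e^{(i)}$, and put $f_{i+1}:=2e^{(i)}$. Then $\|f_i\|_X\leq1$ for all $i$. Telescoping (\ref{halve}), we see that $F:=\sum_{i=0}^{k-1}2^{-i}G^{(i)}$ satisfies
$$|f_0-F|\leq2\varepsilon+2^{-k}|f_k|\leq3\varepsilon\quad\text{on }X.$$
The network $F$ has widths at most $CP\log^{17}(1/h)$ and $CQ\log^{17}(1/h)$, and magnitude at most $C\delta^{-3}$. Its Lipschitz constant on $\R^n$ is therefore at most $C\delta^{-2n-9}\log^{34}(1/h)$. Every point of $K$ is within $h$ of $X$, so on $K$
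$$|f_0-F|\leq3\varepsilon+h+Ch\,\delta^{-2n-9}\log^{34}(1/h)\leq3\varepsilon+C\delta^{A/2-2n-9}.$$
As $\delta\leq1/2$, we can fix $A=A(n)$ so that the right-hand side is at most $5\varepsilon=\delta/4$. From now on $\log(1/h)\leq C\log(1/\delta)$.

\emph{Step 3: sigmoidal activation.} Choose $B=\delta^{-C}\geq8n/\delta$ that bounds both widths of $F$ and its magnitude. Replace every $\tau$ in $F$ by the function $\tilde\tau$ of Lemma \ref{emulate}, taken with $B^6$ in place of $B$. After expanding, and absorbing constants into the biases, we have a $\sigma$-network $\tilde F$ with two hidden layers. Its widths are at most $C\log^2(1/\delta)$ times those of $F$, and its magnitude is at most $\delta^{-C}$.

We compare the two networks on the unit ball, before expanding. The arguments in the first layer are at most $B^2$ in absolute value, so each first-layer output changes by at most $B^{-6}$. The arguments in the second layer then change by at most $B^{-4}$, and in both networks they lie in $[-B^6,B^6]$. Hence
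$$|F-\tilde F|\leq B^2(B^{-4}+B^{-6})\leq\delta/4.$$
For either activation we now have a network $F^*\in\NN(LP,LQ)$, of magnitude at most $\delta^{-C}$, with $|f_0-F^*|\leq\delta/2$ on $K$.

\emph{Step 4: continuous functions.} Let $\omega:=\omega_f(\delta)$. If $\omega=0$, then $f$ is constant and there is nothing to prove. Otherwise define on $\R^n$
$$\tilde f(x):=\min_{y\in K}\Big(f(y)+\frac\omega\delta\|x-y\|\Big).$$
This function is $(\omega/\delta)$-Lipschitz, and $f-\omega\leq\tilde f\leq f$ on $K$ by the definition of $\omega$. Apply the preceding steps to $f_0:=(\delta/\omega)(\tilde f-\tilde f(\mathbf o))$ and put
$$\hat f:=\tilde f(\mathbf o)+\frac\omega2+\frac\omega\delta F^*.$$
On $K$ we obtain
$$|f-\hat f|\leq\Big|f-\tilde f-\frac\omega2\Big|+\frac\omega\delta|f_0-F^*|\leq\omega.$$
If $|f|\leq1$, then $\omega\leq2$ and $|\tilde f(\mathbf o)|\leq1+2/\delta$, which gives the bound on the magnitude.
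\end{proof}

Since $\omega_f(\delta)\to0$, the theorem contains the density of $\NN$ in $C(K)$ for these activations. Taking $P=Q$ gives the rate discussed in the introduction.

\begin{Corollary}\label{holder}
Let the activation and $K$ be as in Theorem \ref{main}. Suppose that $M(K,\delta)\leq A_0\delta^{-s}$ for all $0<\delta\leq1/2$, where $s>0$, and that $|f(x)-f(y)|\leq\|x-y\|^\alpha$ on $K$, where $0<\alpha\leq1$. Then for every $N\geq3$ there is $\hat f\in\NN(N,N)$ with
$$\sup_K|f-\hat f|\leq C'\Big(\frac N{\log^{19}N}\Big)^{-2\alpha/s},$$
where $C'$ depends only on $n$, $s$, $A_0$ and the activation.
\end{Corollary}

\begin{proof}
Let $\delta:=C''(N/\log^{19}N)^{-2/s}$ with $C''\geq1$. If $\delta>1/2$, a constant approximates $f$ to within $2\leq4\delta^\alpha$. Otherwise apply Theorem \ref{main} with
$$P=Q=\big\lceil(A_0\delta^{-s})^{1/2}\big\rceil\leq2A_0^{1/2}\delta^{-s/2}.$$
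Since $\log(1/\delta)\leq(2/s)\log N$, we have $LP\leq N$ when $C''$ is large enough. The error is at most $\omega_f(\delta)\leq\delta^\alpha$.
\end{proof}

\section{Proof of sharpness}

Theorem \ref{main} approximates every $1$-Lipschitz function $K\to[-1,1]$ to within $\delta$. The following lower bound for this task is the usual capacity argument (compare \cite{yarotsky,syz22}), written out for an arbitrary compact set.

\begin{Theorem}\label{lower}
Let $K$ and $\delta$ be as in Theorem \ref{main}, and let $A\geq1$. Consider a feedforward architecture with $k$ hidden layers and $W$ weights and biases. Suppose either that the activation is $\tau$ and the parameters are unrestricted, or that the activation is regular sigmoidal and the parameters lie in $[-\delta^{-A},\delta^{-A}]$. If the architecture approximates every $1$-Lipschitz function $K\to[-1,1]$ uniformly to within $\delta$, then
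$$W\geq c\,\frac{M(K,\delta)}{\log(1/\delta)},$$
where $c>0$ depends only on $n$, $k$, $A$ and the activation.
\end{Theorem}

\begin{proof}
In this proof constants may also depend on $k$ and $A$. We may assume $W\leq M(K,\delta)\leq(3/\delta)^n$. Let $Y$ be a maximal subset of $K$ with mutual distances greater than $3\delta$. Then $|Y|\geq M(K,3\delta)\geq9^{-n}M(K,\delta)$. Every function $Y\to\{\pm3\delta/2\}$ extends to a $1$-Lipschitz function $K\to[-1,1]$. So the architecture realizes every sign pattern on $Y$, with values of modulus at least $\delta/2$.

A ReLU architecture with $W$ parameters and $k$ hidden layers has VC dimension $O(kW\log(2W))$ \cite{bartlett}. In the ReLU case this gives $|Y|\leq CW\log(1/\delta)$.

A regular sigmoidal function has bounded derivative, by Cauchy's estimate. By the chain rule, the output at any point of the unit ball is then a $\delta^{-C}$-Lipschitz function of the parameter vector in the maximum norm. The networks chosen for two different sign patterns differ by at least $\delta$ somewhere on $Y$, so their parameter vectors are $\delta^C$-separated in $[-\delta^{-A},\delta^{-A}]^W$. Hence $2^{|Y|}\leq\delta^{-CW}$, and again $|Y|\leq CW\log(1/\delta)$.
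\end{proof}

For $\NN(P,Q)$ we have $W\leq(n+5)PQ$, so the condition on the product of the widths in Theorem \ref{main} is necessary up to powers of $\log(1/\delta)$. A network of fixed depth with $N$ hidden neurons has $W\leq CN^2$, and therefore needs
$$N\geq c\sqrt{M(K,\delta)/\log(1/\delta)}.$$
Theorem \ref{main} attains this with two hidden layers, up to the same kind of factor. With one hidden layer $W\leq(n+3)N$, and at least $cM(K,\delta)/\log(1/\delta)$ neurons are needed.

\end{document}
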